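\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sph}{{\mathbb S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Passive media and the synchronization of quorum-sensing oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Identical contracting nodes synchronize through any shared medium. This
paper obtains a counterpart for oscillators which are not contracting. We
consider $N\ge3$ identical oscillators with sinusoidal phase response and
matched output, coupled through a strictly passive medium which responds
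nondegenerately to its input. From almost every initial condition, all
but at most one of them synchronize exponentially. The medium may be
nonlinear and of any finite dimension, and the coupling strength and time
scales are arbitrary. Conversely, no other phase oscillator driven
linearly by a scalar signal has this property, and every stable linear
medium which is not passive fails for some sinusoidal oscillator. The
exceptional node can occur, but for Kuramoto oscillators in a well-stirred
medium it disappears when $N$ is large. We also treat the standard
Stuart--Landau model of dynamical quorum sensing, where contraction
requires the exchange rate $D$ to exceed the growth rate $\lambda$. The
same almost-everywhere conclusion holds for $D\le\lambda/8$, at every
density and frequency. It fails for each $D\in(2\lambda/3,\lambda)$ when
the density and the frequency are large and $N\ge 4$ is even.
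\end{abstract}

\section{Introduction}

Yeast cells in suspension \citep{DM07}, catalytic particles \citep{Ta09}
and engineered genetic clocks \citep{GES04} can synchronize by exchanging
chemicals with their surroundings. Such a medium has a dynamics of its
own, and this is often poorly known. One would therefore like conditions
for synchronization which use as little information about it as possible.

\citet{RS10} gave a condition which uses none. If a node is contracting
for every history of the medium, then any number of copies of it converge
to one another. Contraction, however, excludes self-sustained oscillation
in a constant environment. With diffusive exchange, the leak through the
membrane must be strong enough to stop the clock of an isolated cell. A
phase oscillator never meets the condition, because its flow maps the
circle onto itself. This leads to the question studied here: which
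oscillators synchronize regardless of the details of the medium, and what
must still be assumed about the medium?

Earlier work leaves this question open. \citet{Ka08} gave local stability
criteria for general oscillators coupled through an environment.
\citet{SBM12} and \citet{SPM12} obtained phase diagrams for Stuart--Landau
and Kuramoto oscillators in a well-stirred medium, using linearization,
low-dimensional reductions and simulation. Global results based on
incremental passivity of the nodes require strong coupling \citep{SS07}.
Other global results concern instantaneous coupling. They include the
Lyapunov analysis of sinusoidally coupled phases
\citep{WS94,CEM17}, its extension to spheres \citep{LMS21}, and recent
theorems for gradient models on the circle \citep{PRY25} and for
Stuart--Landau nodes on graphs \citep{CH26}. \citet{EM14} showed that an
attractor of a symmetric network of sinusoidal oscillators has all, or all
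but one, of its nodes synchronized. That classification does not say when
solutions approach an attractor, and such networks often have open sets of
neutral motions. To our knowledge, no published almost global theorem
covers sinusoidal oscillators in a general dynamical medium at arbitrary
coupling strength.

We show that the relevant property of the medium is passivity.
Section~\ref{sec:basic} proves that identical sinusoidal oscillators with
matched output synchronize through every strictly passive and responsive
medium, from almost every initial condition and up to one node.
Sections~\ref{sec:media}--\ref{sec:exception} show to what extent the
passivity, the form of the nodes and the exceptional node are unavoidable.
Section~\ref{sec:N} removes the exception for large populations in a
well-stirred medium. Section~\ref{sec:SL} applies the method to identical
Stuart--Landau oscillators, for which synchronization turns out not to be
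monotone in the coupling strength.

The proofs replace contraction at every instant by contraction on
average. The contraction accumulated by the nodes, averaged over the
population, is proportional to the work they do on the medium. Passivity
forces this work to grow as long as the medium is active. For
instantaneous coupling the averaged quantity is the Lyapunov function of
\citet{WS94}; we use it as a supplied energy in the sense of
\citet{Wi72}. Exceptional sets are shown to be null by means of indefinite
quadratic forms, a classical device in hyperbolic dynamics \citep{Le80}.

\section{Passivity and contraction tools}

\subsection{Passive media}

A medium is a system
\begin{equation}\label{eq:medium}
\dot z=g(z,y),\qquad v=c(z,y),
\end{equation}
with state $z\in\R^d$, input $y\in\R^m$ and output $v\in\R^m$. The
functions $g$ and $c$ are smooth and vanish at $(0,0)$. The static case
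$d=0$ is allowed.

\begin{Definition}
The medium is \emph{strictly passive} if there are $\varepsilon>0$ and a
smooth proper function $S\ge0$, with $S(0)=0$, such that for all $z,y$
\begin{equation}\label{eq:passive}
\nabla S(z)\cdot g(z,y)\le v\cdot y-\varepsilon\left(\abs z^2+\abs v^2\right).
\end{equation}
It is \emph{responsive} if the map $y\mapsto(g(0,y),c(0,y))$ vanishes only
at $y=0$ and has injective derivative there. It is \emph{admissible} if it
has both properties.
\end{Definition}

For instance, $\dot z=F(z)+Gy$, $v=G^Tz$ is admissible whenever $G$ is
injective and $z\cdot F(z)\le-\gamma\abs z^2$ for some $\gamma>0$. This
covers networks of compartments with diffusion and degradation, with $z$
measured from its resting value. It also covers nonlinear media which are
not contracting.

\subsection{Contraction on average}

The two lemmas of this Section are proved in the Appendix. In the first,
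$A_i$ stands for the contraction accumulated by node $i$, and $E$ for the
energy dissipated in the medium.

\begin{Lemma}\label{lem:average}
Let $N\ge3$. For $t\ge0$, let $x_1,\dots,x_N$ be curves in $\R^n$, let
$A_1,\dots,A_N$ be $C^1$ functions, and let $E\ge0$ be nondecreasing.
Suppose that there are constants $M,\delta,E_0>0$ and $\beta>3\eta\ge0$
such that:
\begin{enumerate}
\item[(a)] $-M-\eta E\le\log\abs{x_i-x_j}+\frac12(A_i+A_j)\le M$ for $i\ne j$;
\item[(b)] $\max_iA_i\ge\beta E-M$;
\item[(c)] $|\dot A_i-\dot A_j|\le M\abs{x_i-x_j}$;
\item[(d)] for all large $t$, if some $N-1$ of the points $x_i(t)$ are
within $\delta$ of one another, then $E(t+1)-E(t)\ge E_0$.
\end{enumerate}
If $E$ is bounded, all the distances $\abs{x_i-x_j}$, $i\ne j$, are
bounded away from zero. If $E$ is unbounded, there is a fixed set of $N-1$
indices on which $\abs{x_i-x_j}=O(e^{-(\beta-3\eta)E_0t})$.
\end{Lemma}

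\subsection{Instability of incoherence}

We write $X=\frac1N\sum_ix_i$ for the mean of the nodes. The time-$k$ maps
of a smooth system are local diffeomorphisms. Hence the solutions which
reach a given null set at an integer time start from a null set, a fact we
use without further comment.

\begin{Lemma}\label{lem:null}
Consider a smooth system with state $p=(x_1,\dots,x_N,z)$ in an open
subset of $(\Sph^{n-1})^N\times\R^d$, $n\ge2$, and put $w=(X,z)$. Let
$\mathcal C$ be a compact subset of $\{w=0\}$ near which
$$
\dot x_i=\Omega_0x_i+W_i(p)w,\qquad \dot w=L(p)w,
$$
with $\Omega_0$ skew-symmetric and $W_i$, $L$ smooth. Let $\Pi(p)$ be a
smooth symmetric matrix defined near $\mathcal C$. Suppose that its
$X$-block and $\dot\Pi+\Pi L+L^T\Pi$ are positive definite on
$\mathcal C$. Then the solutions converging to $\mathcal C$ start from a
null set.
\end{Lemma}

\section{Main Results}

\subsection{Sinusoidal oscillators in a passive medium}\label{sec:basic}

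The nodes are unit vectors $x_i\in\Sph^{n-1}$, $n\ge2$, coupled to
(\ref{eq:medium}) by
\begin{equation}\label{eq:nodes}
\dot x_i=\Omega(v)x_i+u-(u\cdot x_i)x_i,\qquad u=Bv,\qquad y=\rho B^TX.
\end{equation}
Here $\Omega(v)$ is a smooth skew-symmetric matrix, $B$ is an $n\times m$
matrix, and $\rho>0$ is the population density. We put
$\Omega_0=\Omega(0)$. The output is \emph{matched} in the sense that the
same matrix $B$ governs sensing and secretion.

For $n=2$ and $B=I$ we obtain Kuramoto oscillators,
$\dot\theta_i=\omega+\im(ue^{-i\theta_i})$. For $n=2$ and a single
signaling molecule ($m=1$) we obtain
\begin{equation}\label{eq:phase}
\dot\theta_i=1+Z(\theta_i)v,\qquad y=\frac1N\sum_ih(\theta_i),
\end{equation}
with
\begin{equation}\label{eq:matched}
Z(\theta)=a+b\cos(\theta-\theta_0),\quad b\ne0,\qquad h=-\rho Z',\quad\rho>0.
\end{equation}
These $Z$ include the response curves of the normal forms for the Hopf
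bifurcation and for the saddle-node on an invariant circle \citep{BMH04}.
In both examples the pair $(\Omega_0,B)$ is controllable.

\begin{Theorem}\label{thm:main}
Let the medium be admissible and let $(\Omega_0,B)$ be controllable. There
is $\Lambda>0$, independent of $N\ge3$, such that every solution of
(\ref{eq:medium}), (\ref{eq:nodes}) with distinct $x_i(0)$ satisfies one
of the following:
\begin{enumerate}
\item[(i)] $\abs{x_i-x_j}=O(e^{-\Lambda t})$ for all $i,j$ in a fixed set
of $N-1$ nodes;
\item[(ii)] $z\to0$, $X\to0$, and all mutual distances are bounded away
from zero.
\end{enumerate}
Alternative (i) holds for almost every initial condition.
\end{Theorem}

\begin{proof}
\emph{Step 1: bounds.} By (\ref{eq:passive}),
$\dot S\le\abs y^2/(4\varepsilon)-\varepsilon\abs z^2$, and
$\abs y\le\rho\norm B$. Since $S$ is proper, solutions exist for all
$t\ge0$, and $z$ eventually stays in a compact set $\mathcal K$ which does
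not depend on $N$. Averaging (\ref{eq:nodes}) gives
\begin{equation}\label{eq:mean}
\dot X=\Omega(v)X+HBv,\qquad H=I-\frac1N\sum_ix_ix_i^T,\qquad 0\le H\le I.
\end{equation}
The matrix $H$ is singular only when all nodes lie on one line through the
origin. In particular, it is invertible when the nodes are distinct.

\emph{Step 2: work produces contraction.} Put
$$
A_i(t)=\int_0^tu\cdot x_i,\qquad E(t)=\int_0^t\left(\abs z^2+\abs v^2\right).
$$
Using $1-x_i\cdot x_j=\frac12\abs{x_i-x_j}^2$, we find from
(\ref{eq:nodes}) that
\begin{equation}\label{eq:twopoint}
\frac{d}{dt}\log\abs{x_i-x_j}=-\frac12\,u\cdot(x_i+x_j).
\end{equation}
Thus hypothesis (a) of Lemma~\ref{lem:average} holds with $\eta=0$.
Hypothesis (c) holds because $u$ is bounded. Since
$\rho\,u\cdot X=v\cdot y$, passivity gives
$$
\frac\rho N\sum_iA_i(t)=\int_0^tv\cdot y\ \ge\ \varepsilon E(t)-S(z(0)),
$$
which is (b) with $\beta=\varepsilon/\rho$.

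\emph{Step 3: coherence produces dissipation.} We claim that for each
$\delta>0$ there is $E_0(\delta)>0$, independent of $N$, such that
\begin{equation}\label{eq:cost}
z(t)\in\mathcal K,\ \abs{X(t)}\ge\delta\quad\Longrightarrow\quad
E(t+1)-E(t)\ge E_0(\delta).
\end{equation}
Otherwise there are solutions on $[0,1]$, possibly with different $N$,
with $z(0)\in\mathcal K$, $\abs{X(0)}\ge\delta$ and $E(1)\to0$. By Step 1
the functions $(X,z)$ are uniformly bounded and uniformly Lipschitz, so a
subsequence converges uniformly. In the limit $z=0$ and $v=0$. The
integrated equations then give $\dot X=\Omega_0X$ and $g(0,y)=0$, and we
also have $c(0,y)=0$. Responsiveness gives $B^Te^{\Omega_0t}X(0)=0$ on
$[0,1]$. Controllability gives $X(0)=0$, a contradiction.

If $N-1$ nodes are within $1/12$ of one another, then
$\abs X\ge1-2/N-1/12\ge1/4$. So (d) holds and Lemma~\ref{lem:average}
applies. If $E$ is unbounded, we obtain (i) with
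$\Lambda=\varepsilon E_0(1/4)/\rho$. If $E$ is bounded, the distances are
bounded away from zero, $X\to0$ by (\ref{eq:cost}), and $z\to0$ because
$z$ is Lipschitz and square integrable. This is (ii).

\emph{Step 4: alternative (ii) is exceptional.} A solution satisfying (ii)
converges, for some integer $k$, to the compact set
$$
\mathcal C_k=\{X=0,\ z=0,\ \abs{x_i-x_j}\ge1/k\text{ for }i\ne j\}.
$$
We apply Lemma~\ref{lem:null} to this set. The equations have the required
form, and on $\mathcal C_k$
$$
Lw=(\Omega_0X+HB\hat v,\ g_zz+g_yy),\qquad
\hat v=c_zz+c_yy,\qquad y=\rho B^TX,
$$
where the derivatives of $g$ and $c$ are taken at the origin. Let $P$ be
the Hessian of $S$ at $0$. The second-order terms of (\ref{eq:passive})
give
$$
z\cdot P(g_zz+g_yy)\le\hat v\cdot y-\varepsilon\abs{Ow}^2,
\qquad Ow:=(z,\hat v).
$$
On $\mathcal C_k$ we have $\dot H=\Omega_0H-H\Omega_0$. When the form
$$
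w^T\Pi_0w=\rho X\cdot H^{-1}X-z\cdot Pz
$$
is differentiated, the terms containing $\Omega_0$ therefore cancel, and
\begin{equation}\label{eq:semi}
w^T(\dot\Pi_0+\Pi_0L+L^T\Pi_0)w\ge2\varepsilon\abs{Ow}^2.
\end{equation}

It remains to make this inequality definite. Put
$L_0w=(\Omega_0X,\,g_zz+g_yy)$. If $\dot w=L_0w$ and $Ow\equiv0$, then
$g_yy=0$ and $c_yy=0$. Hence $y\equiv0$ by responsiveness, and $X\equiv0$
by controllability. So the pair $(O,L_0)$ is observable. Choose $T$ such
that $-(L_0+TO)$ is Hurwitz, and let the symmetric matrix $\Gamma$ solve
$\Gamma(L_0+TO)+(L_0+TO)^T\Gamma=I$. Since
$\abs{(L-L_0-TO)w}\le C\abs{Ow}$,
$$
w^T(\Gamma L+L^T\Gamma)w\ge\tfrac12\abs w^2-C'\abs{Ow}^2 .
$$
Together with (\ref{eq:semi}), this shows that
$\Pi=\Pi_0+\vartheta\Gamma$ satisfies the hypotheses of
Lemma~\ref{lem:null} for small $\vartheta>0$. Finally, initial conditions
with two equal nodes form a null set.
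\end{proof}

\subsection*{Remarks}
\begin{itemize}
\item Alternative (i) implies $\liminf\abs X\ge1-2/N$. The rate $\Lambda$
is uniform, but the constant in front of $e^{-\Lambda t}$ depends on the
initial condition.
\item The proof does not identify the synchronized motion. It makes no
assumption that this motion is periodic or unique.
\end{itemize}

\subsection{Necessity of passivity}\label{sec:media}

Consider a linear medium with Hurwitz state matrix and transfer matrix
$T(s)$. It is passive when $\re b^*T(i\omega)b\ge0$ for all $\omega>0$ and
$b\in\C^m$. In that case the Kalman--Yakubovich--Popov lemma \citep{Ra96}
shows that $T+\epsilon I$ is admissible for every $\epsilon>0$. The next
result therefore shows that, for stable linear media, the hypothesis of
Theorem~\ref{thm:main} is exact up to boundary cases.

\begin{Theorem}\label{thm:media}
Suppose that $\re b^*T(i\omega)b<0$ for some $\omega>0$ and $b\in\C^m$.
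Then there is a controllable oscillator (\ref{eq:nodes}), with $n=2$, such
that for all small $\rho$ and all $N\ge3$ alternative (ii) holds on a
nonempty open set of initial conditions.
\end{Theorem}

\begin{proof}
Identify $\R^2$ with $\C$, and take $\Omega x=i\omega x$ and $Bv=b^*v$.
Then $y=\rho\re(bX)$. Equations (\ref{eq:medium}) and (\ref{eq:mean}) form
a linear system for $w=(X,z)$ with coefficient $H(t)$. Freeze $H=I/2$. At
$\rho=0$ the only eigenvalues outside the open left half-plane are the
simple eigenvalues $\pm i\omega$. For small $\rho$ they move to
$$
i\omega+\frac\rho4\,b^*T(i\omega)b+O(\rho^2)
$$
and its conjugate, so the frozen system is exponentially stable.

A regular $N$-gon has $X=0$ and $H=I/2$. Start near one, with $z(0)$
small. As long as $H$ stays near $I/2$, $w$ decays exponentially. In the
frame rotating at speed $\omega$ the nodes move at speed at most $\abs u$,
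so their total displacement is $O(\abs{w(0)})$. Hence they stay near the
polygon for all time, and $w\to0$.
\end{proof}

\subsection{Characterization of the oscillators}\label{sec:rigid}

We now let $Z$ and $h$ in (\ref{eq:phase}) be arbitrary smooth
$2\pi$-periodic functions.

\begin{Theorem}\label{thm:rigid}
The following are equivalent:
\begin{enumerate}
\item[(U)] for every admissible medium with $m=1$ and every $N\ge3$,
almost every solution of (\ref{eq:medium}), (\ref{eq:phase}) has $N-1$
nodes converging to one another;
\item[(M)] $Z$ and $h$ have the form (\ref{eq:matched}).
\end{enumerate}
\end{Theorem}

The proof uses the fact that a passive medium can play back any periodic
signal, provided the population supplies the power. The construction,
given in the Appendix, follows the idea of energy tanks in robotics
\citep{DS04}.

\begin{Lemma}\label{lem:tank}
Let $V(t)$ be smooth and periodic, and consider $N\ge3$ forced nodes
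$\dot\theta_i=1+Z(\theta_i)V(t)$. Suppose that there are $c_0,C_0>0$ and a
nonempty open set of initial times $t_0$ and phases for which
\begin{equation}\label{eq:power}
\int_s^tVy\ge c_0(t-s)-C_0\qquad(t_0\le s\le t)
\end{equation}
and no $N-1$ nodes converge to one another. Then (U) fails.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Theorem~\ref{thm:main} shows that (M) implies (U). Assume (U), and write
$\langle\cdot\rangle$ for the mean over the circle. All nodes are carried
by one flow, which preserves cyclic order. Therefore, if four out of five
nearly equally spaced nodes converge to one another, this flow shrinks an
arc of length $\pi$ to a point.

\emph{Step 1: $Z$ has least period $2\pi$.} Otherwise the flow commutes
with a rotation by $2\pi/k$ for some $k\ge2$, whatever $v(t)$ is. No arc
of length $\pi$ can then shrink to a point, and (U) fails for $N=5$.

\emph{Step 2: $h$ is a multiple of $Z'$.} For a smooth $2\pi$-periodic
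function $w$, put
$$
F(\varphi)=\langle w\,Z(\cdot+\varphi)\rangle,\qquad
G(\varphi)=\langle w\,h(\cdot+\varphi)\rangle .
$$
We claim that $G(0)=0$ whenever $F$ attains its maximum only at
$\varphi=0$. Suppose not, and let $\sigma$ be the sign of $G(0)$. As
$\delta\downarrow0$, the weight $1/(\delta+F(0)-F)$ has unbounded integral
and remains bounded outside each neighborhood of $0$. We can thus fix
$\delta>0$ with
$$
\mathcal W=\sigma\int_0^{2\pi}\frac{G(\varphi)\,d\varphi}{\delta+F(0)-F(\varphi)}>0 .
$$
Take $V(t)=\epsilon\sigma w(\nu t)$, where
$\nu=1+\epsilon\sigma(F(0)+\delta)$ and $\epsilon>0$ is small. For one
node, the variables $\varphi=\theta-\nu t$ and $W=\int Vh(\theta)\,dt$
have averaged equations
$$
\dot\varphi=-\epsilon\sigma\,(\delta+F(0)-F(\varphi)),\qquad
\dot W=\epsilon\sigma G(\varphi).
$$
These are accurate to $O(\epsilon)$ over times $O(1/\epsilon)$, uniformly
in the initial time and phase \citep{SVM07}. So $\varphi$ completes each
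turn in time $O(1/\epsilon)$, and $W$ gains $\mathcal W+O(\epsilon)$ per
turn. Hence (\ref{eq:power}) holds for all initial data.

Moreover, the period map $\Phi$ of the $\varphi$-equation satisfies
$c\le\abs{\Phi(\varphi)-\varphi}\le1$ for some $c>0$. An arc of length
$\pi$ contains a pair $\varphi,\Phi(\varphi)$, whose iterates stay at
least $c$ apart. No such arc shrinks to a point, so Lemma~\ref{lem:tank}
with $N=5$ contradicts (U). This proves the claim.

For $w=Z$, Step 1 and the Cauchy--Schwarz inequality show that $F$ has its
only maximum at $0$, and $F''(0)=-\langle Z'^2\rangle<0$. Write
$h=\kappa Z'+h_1$ with $\langle h_1Z'\rangle=0$. For $w=Z+sh_1$ we still
have $F'(0)=0$, so $0$ remains the only maximum for small $s$. The claim
gives $\langle Zh\rangle+s\langle h_1^2\rangle=0$ for all small $s$. Hence
$h=\kappa Z'$.

\emph{Step 3: $\kappa<0$.} Use the static medium $v=\epsilon y$, with
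$\epsilon>0$ so small that $\frac12\le\dot\theta_i\le\frac32$. If
$\kappa=0$ the nodes do not interact, and (U) fails. Let $\kappa>0$, and
suppose that distinct nodes $1,\dots,N-1$ converge to one another. Then
$$
\frac d{dt}\log\operatorname{dist}(\theta_1,\theta_2)\ge
\epsilon\kappa\left(Z'(\theta_1)^2-\frac2N\max\abs{Z'}^2-o(1)\right).
$$
The lower time average of $Z'(\theta_1)^2$ is at least
$\langle Z'^2\rangle/3$. For large $N$ the distance therefore cannot tend
to zero, which contradicts (U).

\emph{Step 4: $Z$ has no harmonic of order $k\ge2$.} Suppose it has one,
and take $V=\epsilon\cos kt$. The averaged vector field for $\theta-t$ is
a nonzero $k$th harmonic, and has $k$ nondegenerate stable zeros. For
small $\epsilon$ there are thus $k$ distinct exponentially stable
solutions with $\theta-t$ periodic. Along each of them the mean of
$VZ'(\theta)$ is the Floquet exponent, which is negative. Since
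$\kappa<0$, the mean of $Vh(\theta)$ is positive. Take $N=4$, and start
two nodes near one of these solutions and two near another.
Lemma~\ref{lem:tank} again contradicts (U).
\end{proof}

\subsection{The exceptional node}\label{sec:exception}

For each $N\ge3$ there is an admissible medium for which one node stays
apart on an open set of initial conditions. Take $n=2$, $B=I$, $\rho=1$
and the static medium
$$
v=\left(1+i\,b(\abs y^2)\right)y,
$$
with $b$ real, smooth and bounded. Put $q=1/N$ and $p=1-q$. When $N-1$
nodes coincide, the relative phase $\varphi$ of the last one satisfies
$$
\dot\varphi=-\sin\varphi-(p-q)(1-\cos\varphi)\,b(p^2+q^2+2pq\cos\varphi).
$$
Choose $b$ so that, at the point $p^2+q^2$, we have $b=-1/(p-q)$ and
$1+2pq(p-q)b'<0$. Then $\varphi=\pi/2$ is an exponentially stable
equilibrium. By (\ref{eq:twopoint}), differences within the cluster decay
there at the rate $p+q/(p-q)>0$. This state is therefore exponentially
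stable modulo rotation, in agreement with the classification of
\citet{EM14}.

\section{Complete synchronization as $N$ increases}\label{sec:N}

The exception disappears for large populations in a well-stirred medium.
We consider
\begin{equation}\label{eq:stirred}
\dot\theta_j=\omega+\im(ue^{-i\theta_j}),\qquad
\dot u=-\gamma u+\frac\kappa N\sum_je^{i\theta_j},\qquad\gamma,\kappa>0,
\end{equation}
which is the model of \citet{SPM12} with identical frequencies.

\begin{Theorem}\label{thm:N}
For all $\omega\in\R$ and $\gamma,\kappa>0$ there is $N_0$ such that, for
$N\ge N_0$ and almost every initial condition of (\ref{eq:stirred}), all
$N$ nodes converge to one another exponentially and their frequencies
converge to a constant.
\end{Theorem}

\begin{proof}
By reflection we may take $\omega\ge0$. By Theorem~\ref{thm:main} we may
suppose that the nodes are distinct and that nodes $1,\dots,N-1$ converge
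to one another exponentially. Then $a=ue^{-i\theta_1}=\xi+i\chi$ has
$\limsup\abs a\le\kappa/\gamma$, and satisfies
\begin{equation}\label{eq:planar}
\dot a=-\left(\gamma+i(\omega+\chi)\right)a+\kappa
\end{equation}
up to an error whose modulus has upper limit at most $2\kappa/N$.

\emph{Step 1: the planar system.} Equation (\ref{eq:planar}) has a compact
global attractor. Its equilibria satisfy
$a=\kappa/(\gamma+i(\omega+\chi))$, so there are at most three, each with
$\xi>0$. From $\frac12\frac d{dt}\abs a^2=-\gamma\abs a^2+\kappa\xi$ we
get $\int_s^t\xi\ge-C$ on the attractor. The frequency $f=\omega+\chi$
solves $\dot f=-(\gamma+\xi)f+\gamma\omega$, so on the attractor
$$
f(t)=\gamma\omega\int_{-\infty}^te^{-\int_s^t(\gamma+\xi)}\,ds .
$$
If $\omega=0$, the attractor is the point $a=\kappa/\gamma$. If
$\omega>0$, then $f>0$ on it, and $\ell=\log f$ solves
$$
\ddot\ell+\gamma\left(1+\frac\omega f\right)\dot\ell
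+f(f-\omega)+\kappa+\gamma^2-\frac{\gamma^2\omega}f=0 .
$$
This is a mechanical system with positive damping, and its energy
decreases strictly along nonconstant orbits. In both cases the chain
recurrent set of (\ref{eq:planar}) is thus the finite set of equilibria
\citep{Co78}.

Every limit point of $a(t)$ lies on a closed pseudo-orbit of the time-one
map of (\ref{eq:planar}) with jumps $O(1/N)$. As the jumps tend to zero,
such points approach the chain recurrent set. Hence, given a small
$\delta>0$, for all large $N$ the curve $a(t)$ eventually stays within
$\delta$ of one equilibrium $a_*=\xi_*+i\chi_*$.

\emph{Step 2: the last node.} Let $\varphi=\theta_N-\theta_1$. The
variable $s=\cot(\varphi/2)$ solves $\dot s=\xi s+\chi$, and eventually
$\xi\ge\xi_*/2$. Either $\abs s$ grows exponentially, so that the last
node joins the others, or $s$ eventually stays within $O(\delta)$ of
$-\chi_*/\xi_*=\cot(\varphi_*/2)$. We show that the second case is null.

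Put $\psi_j=\theta_j-\theta_1$ for $2\le j\le N-1$. Give $\psi$ the root
mean square norm, and denote its mean by $\bar\psi$. The variables
$(a,\varphi,\psi)$ form an autonomous system. Consider the convex set
where $\abs{a-a_*}$, $\abs{\varphi-\varphi_*}$ and $\max_j\abs{\psi_j}$
are at most $C\delta$. On it the Jacobian is within $O(\delta+1/N)$ of the
linear map
$$
\mathcal J(a,\varphi,\psi)=\left(J_*a+i\kappa\bar\psi,\ \
\xi_*\varphi+\im\big((e^{-i\varphi_*}-1)a\big),\ \ -\xi_*\psi\right),
$$
where $J_*$ is the Jacobian of (\ref{eq:planar}) at $a_*$. This map is the
orthogonal sum of a fixed $4\times4$ matrix and of $-\xi_*I$.

Choose $c\in(0,\xi_*)$ which is not the real part of an eigenvalue.
Splitting $\mathcal J-cI$ into its stable and unstable parts gives a
quadratic form $Q$, with norm bounded independently of $N$, such that
$\dot Q-2cQ\ge\abs\cdot^2$ along $\mathcal J$. This form is positive on
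the $\varphi$-axis, which is an eigenspace direction with eigenvalue
$\xi_*>c$. Fix $\delta$ small and then $N_0$ large. The difference of two
solutions which stay in the convex set then satisfies $\dot Q\ge2cQ$.
Since it is bounded, $Q\le0$. So for each $(a,\psi)$ at most one $\varphi$
gives such a solution, and the second case is null.

Once all nodes converge to one another, the error in (\ref{eq:planar})
tends to zero. By Step 1, $a\to a_*$, and so
$\dot\theta_j\to\omega+\chi_*$.
\end{proof}

\section{Example: dynamical quorum sensing}\label{sec:SL}

The standard amplitude model for oscillators in a shared medium
\citep{DM07,SBM12} is
\begin{equation}\label{eq:SL}
\dot x_j=(\lambda+i\omega-\abs{x_j}^2)x_j+D(z-x_j),\qquad
\dot z=\rho D(X-z)-Jz,
\end{equation}
with $x_j,z\in\C$, $\lambda,D,\rho>0$ and $J\ge0$. For $D>\lambda$ the
nodes are contracting, and they synchronize by the theorem of
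\citet{RS10}. We consider $D<\lambda$, where a cell keeps oscillating in
an empty medium, and put
$$
K=\frac{\rho D^2}{(\rho D+J)(\lambda-D)}\ \le\ \frac D{\lambda-D}.
$$

\begin{Theorem}\label{thm:SL}
Consider (\ref{eq:SL}) with $D<\lambda$.
\begin{enumerate}
\item[(a)] Let $K\le1/7$, which holds for all $\rho$ and $J$ if
$D\le\lambda/8$. Then, for every $\omega$, every $N\ge3$ and almost every
initial condition, some $N-1$ nodes converge to one another exponentially.
\item[(b)] Let $K>2$, which holds for large $\rho$ if
$2\lambda/3<D<\lambda$. Then, for all large $\abs\omega$ and every even
$N\ge4$, there is a nonempty open set of initial conditions for which
$z\to0$ and all mutual distances stay bounded away from zero.
\end{enumerate}
\end{Theorem}

Thus, with all other parameters fixed, increasing $D$ can destroy almost
global synchronization before contraction restores it. In particular, the
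sufficient condition $D>\lambda$ cannot be replaced by $D>c\lambda$ for
any $c<1$. Part (b) is a stability calculation of the kind performed by
\citet{HR92} for direct coupling and by \citet{SBM12} for the uniform
state.

\begin{proof}
Put $\mu=\lambda-D$. Pass to the frame rotating at speed $\omega$, and
measure time in units of $1/\mu$ and amplitudes in units of $\sqrt\mu$.
With $u$ proportional to $z$, and with $\omega/\mu$ renamed $\omega$, we
obtain
\begin{equation}\label{eq:SLscaled}
\dot x_j=f(x_j)+u,\qquad\dot u=-(\gamma+i\omega)u+\kappa X,\qquad
f(x)=(1-\abs x^2)x,
\end{equation}
where $\gamma=(\rho D+J)/\mu$, $\kappa=\rho D^2/\mu^2$ and
$\kappa/\gamma=K$. For $x\ne x'$, put
$$
\sigma=\frac{\abs x^2+\abs{x'}^2}2,\qquad
q=\frac{\abs x^2-\abs{x'}^2}{\abs{x-x'}}.
$$
Then $q^2\le4\sigma$, and expansion gives
\begin{equation}\label{eq:secant}
(f(x)-f(x'))\cdot(x-x')=\left(1-\sigma-\tfrac12q^2\right)\abs{x-x'}^2 .
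\end{equation}
The symbol $\Delta$ will denote the difference between two solutions.
Steps 1--5 prove (a), and Step 6 proves (b).

\emph{Step 1: bounds.} Solutions are bounded, because
$\sum\abs{x_j}^2+(N/\kappa)\abs u^2$ decreases when it is large. Let
$R_\infty=\limsup\max_j\abs{x_j}$ and $U=\limsup\abs u$. Then
$U\le KR_\infty$ and $R_\infty^3-R_\infty\le U$, so $R_\infty^2\le8/7$.
Hence eventually $\abs u\le0.153$ and $\abs{x_j}^2\le1.15$. Since
$s-s^3>0.153$ on $[0.16,0.91]$, each node eventually stays in the
\emph{disc} $\abs x\le0.16$ or in the \emph{annulus}
$0.91^2\le\abs x^2\le1.15$. After an integer shift of time, we take these
bounds to hold for all $t\ge0$.

\emph{Step 2: almost no solution has a node in the disc.} Take two
solutions with the same nonempty set $I$ of nodes in the disc, and put
$$
Q=\sum_{j\in I}\abs{\Delta x_j}^2-\sum_{j\notin I}\abs{\Delta x_j}^2
-\frac N\kappa\abs{\Delta u}^2 .
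$$
By (\ref{eq:secant}),
\begin{align*}
\tfrac12\dot Q&\ge0.92\sum_{j\in I}\abs{\Delta x_j}^2
-0.172\sum_{j\notin I}\abs{\Delta x_j}^2
-2\Delta u\cdot\sum_{j\notin I}\Delta x_j+\frac NK\abs{\Delta u}^2\\
&\ge0.92\sum_{j\in I}\abs{\Delta x_j}^2
-(0.172+K)\sum_{j\notin I}\abs{\Delta x_j}^2\ \ge\ \tfrac12Q .
\end{align*}
Since $Q$ is bounded, $Q(0)\le0$. Two different such initial conditions
therefore cannot differ only in the nodes of $I$, and they form a null
set.

\emph{Step 3: almost no solution has a radially aligned pair.} For two
distinct nodes $x,x'$ of one solution, (\ref{eq:SLscaled}) and
(\ref{eq:secant}) give
\begin{equation}\label{eq:q}
\frac d{dt}\log\abs{x-x'}=1-\sigma-\frac{q^2}2,\qquad
\dot q=-\left(3\sigma-1-\frac{q^2}2\right)q+2u\cdot\frac{x-x'}{\abs{x-x'}} .
\end{equation}
In the annulus $3\sigma-1\ge1.484$, and $s(1.484-s^2/2)>0.306$ on
$[1/4,1.6]$. So either $\abs q\le1/4$ eventually, or $\abs q\ge1.6$
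always. In the second case $\log\abs{x-x'}$ decreases at rate at least
$1$. We show that this case is null.

Let the pair be $(x_1,x_2)$. Put $\zeta=x_1-x_2$, $m=(x_1+x_2)/2$ and
$$
b=(m,x_3,\dots,x_N,u),\qquad
\norm b^2=2\abs m^2+\sum_{j\ge3}\abs{x_j}^2+\frac N\kappa\abs u^2 .
$$
Then $\dot\zeta=f'(m)\zeta-\frac14\abs\zeta^2\zeta$, and $\dot m=f(m)+u$
up to terms quadratic in $\zeta$. Take two solutions which have all nodes
in the annulus and $\abs{\zeta(t)}\le\epsilon e^{-t}$ for $t\ge0$. For
small $\epsilon$ we have $0.82\le\abs m^2\le1.15$. Using
(\ref{eq:secant}), completing the square as in Step 2, and noting that
$0.18+K<1/3$, we get
\begin{align*}
\frac12\frac d{dt}\norm{\Delta b}^2&\le\frac13\norm{\Delta b}^2
+C\epsilon\norm{\Delta b}\left(\norm{\Delta b}+\abs{\Delta\zeta}\right),\\
\frac d{dt}\Delta\zeta&=f'(m)\Delta\zeta
+O\left(\epsilon\abs{\Delta\zeta}+\epsilon e^{-t}\norm{\Delta b}\right).
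\end{align*}
Write $\Delta\zeta=(\alpha_1+i\alpha_2)\,m/\abs m$ and
$\alpha_3=e^{-t}\norm{\Delta b}$. The map $f'(m)$ multiplies $\alpha_1$ by
$1-3\abs m^2\le-1.46$, and $\alpha_2$ by $1-\abs m^2\ge-0.15$. The
direction of $m$ turns at speed at most $0.18$. For
$Q=\alpha_2^2-\alpha_1^2-\alpha_3^2$ we obtain
$$
\tfrac12(\dot Q+Q)\ge0.96\,\alpha_1^2+0.35\,\alpha_2^2
-0.36\abs{\alpha_1\alpha_2}+\tfrac16\alpha_3^2-C\epsilon\abs\alpha^2\ge0
$$
when $\epsilon$ is small. So $e^tQ$ is nondecreasing, while
$e^tQ\le4\epsilon^2e^{-t}$. Hence $Q(0)\le0$. For fixed $b$, each line of
direction $im$ in the $\zeta$-plane thus contains at most one such initial
condition, and the set is null.

\emph{Step 4: contraction on average.} We may now suppose that the nodes
are distinct, that they lie in the annulus, and that $\abs q\le1/4$ for
every pair, for all $t\ge0$. Put
$$
a_j=\abs{x_j}^2-1,\qquad A_j=\int_0^ta_j,\qquad E=\int_0^t\abs u^2 .
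$$
By (\ref{eq:q}),
$$
\frac12\frac d{dt}q^2\le-1.45\,q^2+2\abs u\abs q
\le-0.725\,q^2+\frac{\abs u^2}{0.725},
$$
so $\frac12\int_0^tq^2\le E+O(1)$. The first identity in (\ref{eq:q}) now
gives hypothesis (a) of Lemma~\ref{lem:average} with $\eta=1$. Next,
$$
\frac d{dt}\left(\frac{\abs{x_j}^2}2-\log\abs{x_j}\right)
=-a_j^2+a_j\frac{u\cdot x_j}{\abs{x_j}^2}
\le-\frac{a_j^2}2+\frac{\abs u^2}{2\abs{x_j}^2},
$$
so $\int_0^ta_j^2\le1.21\,E+O(1)$. We also have
$$
\frac d{dt}\frac{\abs{x_j}^2}2=-a_j-a_j^2+u\cdot x_j,\qquad
\frac d{dt}\frac{\abs u^2}{2\kappa}=-\frac{\abs u^2}K+u\cdot X .
$$
It follows that $\frac1N\sum_jA_j\ge(1/K-1.21)E-O(1)$, so (b) holds with
$\beta=5>3\eta$. Hypothesis (c) follows from the bounds of Step 1.

The functions $X$ and $u$ are uniformly Lipschitz, and $u\equiv0$ on an
interval forces $X\equiv0$ there. The compactness argument used for
(\ref{eq:cost}) therefore shows that $\abs{X(t)}\ge\delta$ implies
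$E(t+1)-E(t)\ge E_0(\delta)>0$. If $N-1$ nodes are within $0.04$ of one
another, then $\abs X\ge(2\cdot0.91-1.08)/3-0.04>1/5$. This gives (d).

By Lemma~\ref{lem:average}, either $N-1$ nodes converge to one another
exponentially, or $E$ is bounded and the nodes stay apart. In the second
case $u\to0$, $X\to0$ and $a_j\to0$.

\emph{Step 5: the second case is null.} Write $x_j=(1+r_j)e_j$ with
$\abs{e_j}=1$, and put
$$
Y=\frac1N\sum_je_j,\qquad R=\frac1N\sum_jr_je_j,\qquad
H=I-\frac1N\sum_je_je_j^T .
$$
We apply Lemma~\ref{lem:null} to the nodes $e_j$, with $\Omega_0=0$ and
$w=(Y,r,u)$, and to the sets $\mathcal C_k$ defined as in
Theorem~\ref{thm:main}. At $w=0$ the matrix $L$ is that of the system
\begin{equation}\label{eq:SLlinear}
\dot Y=Hu,\qquad\dot r_j=-2r_j+u\cdot e_j,\qquad
\dot u=-(\gamma+i\omega)u+\kappa(Y+R).
\end{equation}
Along this system,
$$
\frac12\frac d{dt}\Big(Y\cdot H^{-1}Y-\frac{\abs u^2}\kappa-\frac1N\sum_jr_j^2\Big)
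=\frac{\abs u^2}K+\frac2N\sum_jr_j^2-2u\cdot R .
$$
The right-hand side is positive definite in $(r,u)$, because $K<2$ and
$\abs R^2\le\frac1N\sum r_j^2$. The derivative of $Y\cdot u$ is
$\kappa\abs Y^2$ plus terms containing $r$ or $u$. Adding a small positive
multiple of $Y\cdot u$ to the form gives the required $\Pi$. This proves
(a).

\emph{Step 6: proof of (b).} Choose $h_1\in(0,1/2)$ and $h_2=1-h_1$ with
$$
\tau:=\frac1K-\frac{h_1^2+h_2^2}2<0 .
$$
For $0<\alpha\le2\pi/N$, the $N$ points $\pm e^{ik\alpha}$,
$1\le k\le N/2$, are distinct and have $Y=0$. The smaller eigenvalue of
$H$ tends to $0$ as $\alpha\to0$, and equals $1/2$ at $\alpha=2\pi/N$. Fix
$\alpha$ so that it equals $h_1$.

In (\ref{eq:SLlinear}) we have $\dot R=-2R+(I-H)u$. The eigenvalues are
therefore $-2$ and the six roots of
$$
d_1(s)d_2(s)+\omega^2=0,\qquad
d_k(s)=s+\gamma-\frac{\kappa h_k}s-\frac{\kappa(1-h_k)}{s+2},
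$$
an equation which does not involve $N$. As $\abs\omega\to\infty$, two
roots tend to $-2$, two equal $-\gamma\pm i\omega+o(1)$, and two tend to
$0$. Near $0$ we have $d_1d_2=\kappa^2(h_1h_2/s^2-\tau/s)+O(1)$, so the
last two roots satisfy
$$
\re\frac1s\longrightarrow\frac\tau{2h_1h_2}<0 .
$$
Thus (\ref{eq:SLlinear}) is exponentially stable for large $\abs\omega$.
For a solution starting near this configuration, $w$ decays exponentially
as long as the $e_j$ remain near it. Since $\dot e_j=O(\abs w)$, they
remain near it for all time.
\end{proof}

\section{Concluding remarks}

Contraction of the nodes gives synchronization with no assumption on the
medium. For identical sinusoidal oscillators with matched output, strict
passivity and responsiveness of the medium give it from almost every
initial condition, up to one node. Among the phase oscillators
(\ref{eq:phase}) these are the only ones with that property. The
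Stuart--Landau example shows that the mechanism survives amplitude
dynamics when the gain of the medium is restricted.

Two questions are not settled here. We do not know whether
Theorem~\ref{thm:N} holds for every $N$, and its proof gives no explicit
$N_0$. Theorem~\ref{thm:SL} leaves open the range $1/7<K\le2$; the
constant $1/7$ has not been optimized.

\appendix

\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:average}}

Fix a time. Let $A_j=A_*:=\max_iA_i$, and put $s_i=e^{-A_i/2}$. For
distinct $i,k\ne j$, hypothesis (a) and the triangle inequality give
$$
e^{-M-\eta E}s_is_k\le\abs{x_i-x_k}\le e^Ms_j(s_i+s_k).
$$
Hence $\min(s_i,s_k)\le2e^{2M+\eta E}s_j$. With $M_1=4M+2\log2$, all
indices but at most one are therefore \emph{good} at that time, in the
sense that
$$
A_i\ge A_*-2\eta E-M_1 .
$$
By (a), good nodes are within $\exp(M+M_1/2+\eta E-A_*)$ of $x_j$.

If $E$ is bounded, its increments tend to zero, so (d) forces $A_*$ to be
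bounded above. Then (a) bounds all distances from below.

Suppose that $E$ is unbounded. By (b), $A_*-\eta E\to\infty$. So (d)
applies at all large times, and $E(t)\ge E_0t-O(1)$. It remains to fix the
set of indices. Let $\mathcal G$ consist of $N-1$ indices which are good
at a large time $t_0$, and put
$$
d(t)=\max_{\mathcal G}A_i-\min_{\mathcal G}A_i .
$$
Then $d(t_0)\le2\eta E(t_0)+M_1$. Since $\mathcal G$ has at least two
elements, it contains a good index at every time. Thus
$\max_{\mathcal G}A_i\ge(\beta-2\eta)E-M-M_1$. As long as
$d(t)\le d(t_0)+1$, hypothesis (a) and the monotonicity of $E$ give
$$
\max_{i,k\in\mathcal G}\abs{x_i-x_k}\le Ce^{-(\beta-3\eta)E(t)}
\qquad(t\ge t_0),
$$
with $C$ independent of $t_0$. By (c), $|\dot d|$ is at most $M$ times the
right-hand side. For large $t_0$ the integral of this bound over
$[t_0,\infty)$ is less than $1$. So $d$ never reaches $d(t_0)+1$, and the
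estimate holds for all $t\ge t_0$.\qed

\subsection*{Proof of Lemma~\ref{lem:null}}

Let $\Sigma$ be the closed set of initial conditions whose solutions stay
within distance $r$ of $\mathcal C$ for all $t\ge0$. It suffices to show
that $\Sigma$ is null for some $r>0$. Take two such solutions $p,p'$, and
denote differences by $\Delta$. Both have $w=O(r)$. Since $\Omega_0$ is
skew-symmetric,
$$
\frac d{dt}\Delta w=L(p)\Delta w+O(r\abs{\Delta p}),\qquad
\frac d{dt}\abs{\Delta x}^2\le C\abs{\Delta w}\abs{\Delta p}+Cr\abs{\Delta p}^2 .
$$
For $0<\vartheta\le1$, put
$Q=\Delta w^T\Pi(p)\Delta w-\vartheta\abs{\Delta x}^2$. For small $r$,
$$
\dot Q\ge c\abs{\Delta w}^2-Cr\abs{\Delta p}^2
-C\vartheta\abs{\Delta w}\abs{\Delta p},
$$
with $c,C>0$ independent of $r$ and $\vartheta$. When $Q>0$ we have
$\abs{\Delta p}\le C\vartheta^{-1/2}\abs{\Delta w}$, and so
$$
\dot Q\ge\left(c-C'r/\vartheta-C'\sqrt\vartheta\right)\abs{\Delta w}^2 .
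$$
Choosing first $\vartheta$ and then $r$ small, we get $\dot Q\ge c'Q$ with
$c'>0$ whenever $Q>0$. Since $Q$ is bounded, $Q(0)\le0$.

On the other hand, let $p\ne p'$ differ only in $x_1$. Then
$\Delta w=(\Delta x_1/N,0)$, and $Q>0$ if $\vartheta$ was chosen small
enough. So $\Sigma$ contains at most one point for each
$(x_2,\dots,x_N,z)$, and it is null by Fubini's theorem.\qed

\subsection*{Proof of Lemma~\ref{lem:tank}}

Write $V(t)=\tilde V(e^{i\nu t})$ with $\nu>0$. Take
$z=(\zeta,\tau)\in\C\times\R$ and $S=\frac12\abs z^2$. On the set where
$\zeta\ne0$ and $\tau>0$, consider the medium
\begin{equation}\label{eq:tank}
\dot\zeta=i\nu\zeta,\qquad v=\tilde V(\zeta/\abs\zeta),\qquad
\dot\tau=\frac{vy}\tau-\delta\tau,\qquad\delta=\frac{c_0}{2(C_0+1)} .
\end{equation}
It has $\dot S=vy-\delta\tau^2$. It therefore satisfies
(\ref{eq:passive}), for some $\varepsilon>0$, on each compact subset of
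its domain.

Start with $1<\abs\zeta<2$, $\arg\zeta=\nu t_0$ and
$C_0+1<\tau^2/2<C_0+2$. Then $v=V(t)$, and $\mathcal E=\tau^2/2$ satisfies
$$
\mathcal E(t)\ge C_0+1+\int_{t_0}^te^{-2\delta(t-s)}(Vy-c_0)\,ds\ge1 .
$$
The last inequality follows from (\ref{eq:power}), because the kernel is
an average of indicator functions of intervals $[s,t]$. Also $\mathcal E$
is bounded above, because $Vy$ is bounded. So $z$ stays in a fixed compact
subset $\mathcal K$ of the domain of (\ref{eq:tank}).

Interpolate between (\ref{eq:tank}) and the medium $\dot z=-z$, $v=y$,
using a smooth cutoff in $z$ which equals $1$ near $\mathcal K$ and has
compact support in that domain. Inequality (\ref{eq:passive}) is preserved
by convex combinations, since both media have the same $S$ and $\abs v^2$
is convex. The resulting medium has $c(0,y)=y$, so it is admissible. By
uniqueness, the forced solutions in the hypothesis are solutions of the
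network with this medium. Their initial conditions form a nonempty open
set, so (U) fails.\qed

\end{document}
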